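# Debiased Weighted Thresholding for Group-Sparsity-Constrained Optimization with Nearly Optimal Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiang, Huang, Chen, and Zhu proved that feasible limit points of their weighted thresholding method are $L$-stationary for the group-sparsity-constrained minimization problem. Their theorem gives no rate, and the standard worst-case bound for reaching accuracy $\varepsilon$ is $O(\varepsilon^{-2})$ gradient evaluations, even for a convex loss. This paper determines the correct order for convex losses, up to one logarithm. We place an accelerated debiasing step inside the thresholding loop and obtain a homotopy method whose iterates are all feasible. For any prescribed $L$ above the Lipschitz constant of the gradient, it reaches accuracy $\varepsilon$ with $O((LB/\varepsilon)\log(LB/\varepsilon))$ evaluations, where $B$ is the $\ell_{2,1}$-norm of a solution. The method does not know $B$, and the analysis needs neither restricted strong convexity nor bounded iterates. We also prove that every deterministic first-order method needs $\Omega(LB/\varepsilon)$ evaluations. At the cost of further logarithms, the whole sequence converges whenever it has an accumulation point. For non-convex losses, the same method keeps the $O(\varepsilon^{-2})$ bound.**

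***Index Terms*—Group sparsity, weighted thresholding, homotopy, $L$-stationarity, acceleration, oracle complexity.**

## I. Introduction

The variables of many estimation problems come in blocks, such as the genes of a pathway or the channels of a pixel, and only a few blocks are relevant. Selecting them leads to the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\mathbb C_s, \tag{1}$$

where the coordinates are partitioned into groups $\mathbb G_1,\dots,\mathbb G_N$, and $\mathbb C_s$ consists of the vectors with at most $s$ non-zero groups. Problem (1) is NP-hard. Algorithms therefore usually seek an $L$-stationary point, that is, a fixed point of the projected gradient map with step-size $1/L$ [2], [3]. Two families of methods are closest to our work.

The first family penalizes all but $s$ groups, in the spirit of the trimmed norms of [4], [5]. Jiang et al. [1] combine this penalty with a non-monotone proximal gradient method and a homotopy on the multiplier. Their main result [1, Theorems 4 and 7] asserts that a bounded sequence of iterates converges, and that its limit is $L$-stationary for some $L$ if the penalty vanishes there. The convergence assertion is deduced from $\|x^{k+1}-x^k\|\to0$, which alone is not sufficient, as $x^k=\sin(\log k)$ shows. Convergence of such methods is known under the Kurdyka–Łojasiewicz (KL) property [6], [7], and their known worst-case bound is $O(\varepsilon^{-2})$ [8].

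The second family projects onto $\mathbb C_s$ directly. Bertsimas et al. [9] proved an $O(\varepsilon^{-2})$ bound for iterative hard thresholding with a convex loss. Pursuit methods also minimize over the current support [10], [11]. Alcantara and Lee [12] obtained faster rates for convex losses, but these are asymptotic and apply once a subspace has been identified. Global linear rates are available under restricted strong convexity, relative to a sparser comparator [13], [14].

For non-convex $f$, the order $\varepsilon^{-2}$ is optimal even without a constraint [15]. However, the least squares and logistic losses used in [1] are convex, and without a constraint the optimal order for convex $f$ is $\varepsilon^{-1/2}$ [16], [17]. To our knowledge, it was not known **how much of this gain survives the group-sparsity constraint.** We show that the answer is $\varepsilon^{-1}$. Our contributions are as follows.

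(i) We propose a debiased weighted thresholding method (DWT) and its homotopy version (HDWT). Under the assumptions of [1], all accumulation points of HDWT are $L$-stationary for a prescribed $L$. Feasibility of the limit is no longer a hypothesis.

(ii) For convex $f$, we improve the worst-case bound from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1}\log(1/\varepsilon))$, with no dependence on the dimension or on a condition number. We also prove convergence of the whole sequence without the KL property.

(iii) We prove an $\Omega(\varepsilon^{-1})$ lower bound for all deterministic first-order methods. Up to the logarithm, it matches the upper bound in $\varepsilon$, in $s$, and in the norm of the solution.

Section II collects the preliminaries. Section III analyzes one thresholding step. Sections IV and V present DWT and HDWT, and Section VI gives the lower bound. Section VII concludes. All proofs are in the appendices.

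## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_{2,1}=\sum_i\|x_{\mathbb G_i}\|$, $\nabla_if=(\nabla f)_{\mathbb G_i}$, and $t_+=\max\{t,0\}$. For $S\subseteq\{1,\dots,N\}$, the vector $x_S$ keeps the groups in $S$ and is zero elsewhere. We set $V_S=\{x:x=x_S\}$ and $\nabla_Sf=(\nabla f)_S$.

A *top-$s$ set* of $z$ is a set $S$ of exactly $s$ indices such that $\|z_{\mathbb G_i}\|\ge\|z_{\mathbb G_j}\|$ for all $i\in S$, $j\notin S$. The projection $P_{\mathbb C_s}(z)$ consists of the vectors $z_S$ for these sets.

### B. The definition of approximate $L$-stationarity

*Definition 1:* A point $x$ is *$(L,\varepsilon)$-stationary* for $f$ if

$$x\in P_{\mathbb C_s}\Big(x-\frac{\nabla f(x)-e}{L}\Big)\quad\text{for some }e\text{ with }\|e\|\le\varepsilon. \tag{2}$$

The case $\varepsilon=0$ is $L$-stationarity. Since $P_{\mathbb C_s}$ has a closed graph, a limit of $(L,\varepsilon_k)$-stationary points with $\varepsilon_k\to0$ is $L$-stationary. Condition (2) provides a set $S$ with $|S|=s$, $x\in V_S$, and

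$$\nabla_Sf(x)=e_S,\qquad \|\nabla_jf(x)\|\le L\|x_{\mathbb G_i}\|+\|e_{\mathbb G_j}\|\quad(i\in S,\ j\notin S). \tag{3}$$

### C. Assumptions and known results

As in [1], we assume:

($A_1$) $\nabla f$ is Lipschitz continuous with constant $L_f>0$.

($A_2$) $f$ is bounded below.

We fix $L>L_f$ and put

$$\eta=(L-L_f)/2,\qquad f^\star=\inf_{\mathbb C_s}f,\qquad \Delta=f(0)-f^\star.$$

Unless stated otherwise, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $L/L_f$. One *evaluation* returns $f$ and $\nabla f$ at one point.

We use two published results. Let $h$ be convex, with an $\ell$-Lipschitz gradient and a minimizer $x^\circ$.

($F_1$) $T$ steps of Nesterov's fast gradient method (FGM) give $h(x_T)-h(x^\circ)\le2\ell\|x_0-x^\circ\|^2/T^2$ [18, Theorem 4.4].

($F_2$) $T$ steps of the method OGM-G give $\|\nabla h(x_T)\|^2\le4\ell\,(h(x_0)-h(x^\circ))/T^2$ [16, Theorem 6.1].

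Both methods have fixed coefficients and use one gradient per step.

## III. Problem Reformulation and Closed-Form Step

### A. A regularized problem

To avoid assuming bounded iterates, we add a weak pull towards a ball. For $\varepsilon>0$ and $R\ge0$, define

$$F=f+\rho,\qquad \rho(x)=\min_y\Big\{\frac\varepsilon2(\|y\|-R)_++\frac\eta2\|x-y\|^2\Big\}. \tag{4}$$

The Moreau envelope $\rho$ is convex and non-negative, and it vanishes for $\|x\|\le R$. Its gradient $\min\{\eta(\|x\|-R)_+,\varepsilon/2\}\,x/\|x\|$ is $\eta$-Lipschitz and has norm at most $\varepsilon/2$. Hence $\nabla F$ is $(L-\eta)$-Lipschitz. The triangle inequality in (4) gives

$$\frac\varepsilon2(\|x\|-R)-\frac{\varepsilon^2}{8\eta}\le\rho(x)\le\frac\varepsilon2\|x\|. \tag{5}$$

### B. The thresholding step

Given $u\in V_S$ with $|S|=s$, compute

$$z=u-\frac1L\nabla F(u),\qquad x^+=z_{S^+},\qquad \delta=L\|x^+-u\|, \tag{6}$$

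where $S^+$ is a top-$s$ set of $z$.

*Lemma 1:* Let $F$ be any function with an $(L-\eta)$-Lipschitz gradient. Then:

(i) If $\lambda\ge\|\nabla_iF(u)\|$ for all $i\notin S$, then $\|z_{\mathbb G_j}\|\le\lambda/L$ for all $j\notin S^+$.

(ii) $F(x^+)\le F(u)-\eta\delta^2/(2L^2)$, and $x^+$ is $(L,2\delta)$-stationary for $F$.

(iii) If $\delta>\|\nabla_SF(u)\|$, then $\|\nabla_iF(u)\|\le\delta$ for every $i$.

(iv) If $x$ is $(L,\varepsilon)$-stationary for $F$ and $L'>L$, then every $x'\in P_{\mathbb C_s}(x-\nabla F(x)/L')$ satisfies $\|x-x'\|\le2\varepsilon/(L'-L)$.

The weighted operator $T_{L,\lambda,2}$ of [1] keeps the top $s$ groups and soft-thresholds the others at level $\lambda/L$. By (i), step (6) is this operator with an explicit multiplier. By (ii) and (iv), our upper and lower bounds also hold when accuracy is measured by the customary projected gradient residual.

The next lemma is the source of the improved rate. After debiasing, a thresholding step that exceeds the tolerance bounds the *global* optimality gap.

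*Lemma 2:* Let $f$ be convex, let $x^\star$ solve (1), and put $B=\|x^\star\|_{2,1}$. Let $F$ be given by (4). If $\|\nabla_SF(u)\|\le\varepsilon/4<\delta$, then

$$F(u)-f^\star\le\delta\hat B,\qquad\text{where }\hat B=6B+2R+\frac{\varepsilon}{2\eta}.$$

Bounding a gap through the $\ell_1$-norm of a comparator is familiar from fully corrective greedy selection [19]. There the support grows, whereas here its size is fixed.

## IV. The DWT Framework

### A. The debiasing step

For $u\in V_S$, $0<\sigma\le L$, and $0<\theta\le1/8$, the routine $\mathrm{Prox}(F,S,u,\sigma,\theta)$ works on

$$h=F+\frac\sigma2\|\cdot-u\|^2\quad\text{restricted to }V_S,$$

with $\ell=2L$ and $T=\lceil\sqrt{32L/\sigma}\rceil$. Starting from $u$, it performs $\lceil\log_2(1/\theta)\rceil$ successive runs of $T$ FGM steps, followed by $T$ steps of OGM-G. For any $f$, it uses $O(\sqrt{L/\sigma}\log(1/\theta))$ evaluations.

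Running OGM-G after FGM was proposed in [17], and was applied to proximal subproblems in [20]. The resulting error criterion is a relative one, as in [21].

*Lemma 3:* If $f$ is convex, then the output $u'$ of Prox satisfies

$$F(u')\le F(u)-\frac{\|\nabla_SF(u')\|^2}{2\sigma}. \tag{7}$$

Moreover, $(1-\theta^2)\|u'-\bar x\|^2\le\|u-\bar x\|^2$ for every minimizer $\bar x$ of $F$ on $V_S$.

### B. Algorithm description

```
Algorithm 1: (x, S) ← DWT(x, S, ε, R)
Input: x ∈ V_S with |S| = s. The function F is given by (4).
1: repeat
2:    u ← x;  σ ← L;
3:    while ‖∇_S F(u)‖ > ε/4 do
4:       u' ← Prox(F, S, u, σ, θ);
5:       if (7) fails, leave the while loop;
6:       u ← u';  σ ← σ/4;
7:    end while
8:    compute x⁺, S⁺, δ by (6);  (x, S) ← (x⁺, S⁺);
9: until δ ≤ ε/4.
```

The tolerance $\theta$ may change from call to call. Line 5 is a safeguard that never applies when $f$ is convex.

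We call one pass through lines 2–8 a *round*. A round with $c$ calls to Prox has *work* $1+\sum\sqrt{L/\sigma}=2^c$. The number of evaluations is at most a constant times the total work times $\log(1/\theta)$, for the smallest $\theta$ used.

### C. Complexity analysis

*Theorem 1:* Suppose that the input satisfies $F(x)\le f(0)$. Then Algorithm 1 never increases $F$ and stops at an $(L,\varepsilon)$-stationary point for $f$. Its total work $W$ satisfies:

(i) $W=O(1+L\Delta/\varepsilon^2)$.

(ii) If $f$ is convex and (1) has a solution with $\ell_{2,1}$-norm $B$, then

$$W=O\Big(1+\frac{L(B+R)}{\varepsilon}\log\Big(2+\frac{LB}{\varepsilon}\Big)\Big).$$

## V. Homotopy Method

### A. HDWT algorithm

Since Lemma 1(i) supplies the multiplier, the homotopy acts only on the accuracy and the radius.

```
Algorithm 2: HDWT(ε_0)
1: x⁰ ← 0;  choose any S_0 with |S_0| = s;
2: for k = 1, 2, ... do
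3:    ε_k ← ε_{k-1}/2;
4:    (x^k, S_k) ← DWT(x^{k-1}, S_{k-1}, ε_k, R_k).
```

We consider two settings.

- *Setting A:* $R_k=0$, and every call to Prox uses $\theta=1/8$.
- *Setting B:* $R_k\ge0$ is non-decreasing and unbounded, and the $\nu$-th call to Prox in the entire run uses $\theta_\nu=1/(\nu+7)$.

Let $W_k$ be the total work up to $x^k$. There are at most $W_k$ calls to Prox. The number of evaluations is therefore $O(W_k)$ in Setting A and $O(W_k\log(1+W_k))$ in Setting B.

### B. Optimality analysis

*Theorem 2:* Under ($A_1$) and ($A_2$), the following statements hold.

(i) Each $x^k$ is feasible and $(L,\varepsilon_k)$-stationary, every accumulation point of $\{x^k\}$ is $L$-stationary, and $W_k=O(k+L\Delta/\varepsilon_k^2)$.

(ii) If $f$ is convex and (1) has a solution $x^\star$, then with $B=\|x^\star\|_{2,1}$,

$$W_k=O\Big(k+\frac{L(B+R_k)}{\varepsilon_k}\log\Big(2+\frac{LB}{\varepsilon_k}\Big)\Big). \tag{8}$$

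(iii) If $f$ is convex and Setting B is used, then either $\|x^k\|\to\infty$, or $\{x^k\}$ converges to an $L$-stationary point that is a local minimizer of (1).

Part (i) recovers the conclusion of [1, Theorem 7(ii)] without its feasibility hypothesis, at the rate known for hard thresholding. Part (ii) is the main improvement. Part (iii) uses a local Fejér argument of the kind found in [22]. With $R_k=k$, a single run enjoys (iii) and needs $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ evaluations on a fixed instance covered by (ii).

## VI. Lower Complexity Bound

A *deterministic first-order method* chooses each query point, and finally its output, as a function of the earlier evaluations. It may query anywhere in $\mathbb R^n$, although HDWT only queries points of $\mathbb C_s$.

*Theorem 3:* Let $s\ge4$, $L>L_f$, and $C_0=12\cdot123^2(4L/L_f)^3$. Let $D,\varepsilon>0$ satisfy $L_fD/\varepsilon\ge C_0\sqrt s$. Then there is a group structure with the following property. For every deterministic first-order method, there is a convex $f$ satisfying ($A_1$) and ($A_2$) such that (1) has a solution with $\|x^\star\|\le D$, and the method needs at least

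$$\frac{\sqrt s\,L_fD}{20\,C_0\,\varepsilon}$$

evaluations to output an $(L,\varepsilon)$-stationary point.

Since $\|x^\star\|_{2,1}\le\sqrt sD$, Theorem 1 with $R=0$ and $\theta=1/8$ matches this bound up to one logarithm. For fixed $s$, the constraint thus squares the unconstrained complexity $\sqrt{L_fD/\varepsilon}$.

The proof uses the resisting oracle of [23] and the quadratic chain of [24, Sec. 2.1]. One chain of length $K$ forces $K$ queries but needs a solution norm of order $K^2$, which gives only $\varepsilon^{-1/2}$. We connect about $sK/2$ chains in series through hidden groups. Only $O(s)$ chains are non-zero at the solution, but all of them must be traversed to find a stationary point.

## VII. Conclusions

For convex losses, the deterministic first-order complexity of approximate $L$-stationarity in (1) is of order $L\|x^\star\|_{2,1}/\varepsilon$, up to one logarithm. Weighted thresholding attains this order once debiasing is accelerated and moved inside the loop.

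Three questions remain open: whether the logarithm is necessary, whether randomization helps, and what the complexity is when all groups have bounded size. Our hard instance uses one high-dimensional group. The results are theoretical, and no numerical experiments were performed.

## Appendix A: Proof of Lemma 1

*Proof:* (i) Let $j\notin S^+$. The $s+1$ indices in $S^+\cup\{j\}$ include some $i\notin S$. Then $\|z_{\mathbb G_j}\|\le\|z_{\mathbb G_i}\|=\|\nabla_iF(u)\|/L\le\lambda/L$.

(ii) Since $u\in\mathbb C_s$, we have $\|x^+-z\|\le\|u-z\|$, that is,

$$\langle\nabla F(u),x^+-u\rangle+\frac L2\|x^+-u\|^2\le0.$$

The descent lemma with constant $L-\eta$ gives the decrease. The vector $e=L(u-x^+)+\nabla F(x^+)-\nabla F(u)$ satisfies $\|e\|\le2\delta$ and $x^+-(\nabla F(x^+)-e)/L=z$, which gives the stationarity.

(iii) The claim is clear for $i\in S$. If $S^+=S$, then $\delta=\|\nabla_SF(u)\|$, which is excluded. So there is $j\in S^+\setminus S$, and every such $j$ satisfies

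$$\|\nabla_jF(u)\|=L\|z_{\mathbb G_j}\|=L\|(x^+-u)_{\mathbb G_j}\|\le\delta.$$

For $i\notin S\cup S^+$, we get $\|\nabla_iF(u)\|=L\|z_{\mathbb G_i}\|\le L\|z_{\mathbb G_j}\|\le\delta$.

(iv) Take $S$ and $e$ from (3), and let $S'$ be the top-$s$ set that defines $x'$. Pair the indices $i\in S\setminus S'$ bijectively with the indices $j\in S'\setminus S$. For each pair,

$$L'\|x_{\mathbb G_i}\|-\|e_{\mathbb G_i}\|\le\|\nabla_jF(x)\|\le L\|x_{\mathbb G_i}\|+\|e_{\mathbb G_j}\|.$$

Hence both $\|x_{\mathbb G_i}\|$ and $\|x'_{\mathbb G_j}\|=\|\nabla_jF(x)\|/L'$ are at most $(\|e_{\mathbb G_i}\|+\|e_{\mathbb G_j}\|)/(L'-L)$. On $S\cap S'$ we have $x-x'=e/L'$. Summing squares proves the claim. ■

## Appendix B: Proof of Lemma 2

*Proof:* Put $E=F(u)-f^\star$. By convexity, Lemma 1(iii), and (5),

$$E\le\rho(x^\star)+\langle\nabla_SF(u),u\rangle-\langle\nabla F(u),x^\star\rangle\le\frac{\varepsilon B}2+\frac\varepsilon4\|u\|+\delta B.$$

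Since $u$ is feasible, $\rho(u)\le E$. The lower bound in (5) then gives

$$\frac\varepsilon4\|u\|\le\frac E2+\frac{\varepsilon R}4+\frac{\varepsilon^2}{16\eta}.$$

Combining these inequalities with $\varepsilon<4\delta$ yields $E/2\le\delta\,(3B+R+\varepsilon/(4\eta))$. ■

## Appendix C: Proof of Lemma 3

*Proof:* On $V_S$, the function $h$ is $\sigma$-strongly convex and has a $2L$-Lipschitz gradient. Let $x^\circ$ be its minimizer and let $d=\|u-x^\circ\|$.

By ($F_1$), an FGM run started at distance $d'$ from $x^\circ$ ends with gap at most $\sigma d'^2/8$, hence at distance at most $d'/2$. After $\lceil\log_2(1/\theta)\rceil$ runs, the gap is at most $\sigma\theta^2d^2/2$. By ($F_2$), the vector $e=\nabla_SF(u')+\sigma(u'-u)$ satisfies $\|e\|\le\theta\sigma d/2$. Strong convexity gives $\|u'-x^\circ\|\le\|e\|/\sigma\le d/2$. Therefore $\|u'-u\|\ge d/2$, and

$$\|e\|\le\theta\sigma\|u'-u\|. \tag{9}$$

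By convexity and (9),

$$F(u)-F(u')\ge\langle\nabla_SF(u'),u-u'\rangle\ge(1-\theta)\sigma\|u-u'\|^2\ge\frac{1-\theta}{(1+\theta)^2}\cdot\frac{\|\nabla_SF(u')\|^2}\sigma.$$

Since $\theta\le1/8$, this proves (7).

Finally, $\langle\nabla_SF(u'),u'-\bar x\rangle\ge0$ and (9) give $\langle u'-u,u'-\bar x\rangle\le\theta\|u'-u\|\|u'-\bar x\|$. Hence

$$\|u-\bar x\|^2\ge\|u'-\bar x\|^2-2\theta\|u'-u\|\|u'-\bar x\|+\|u'-u\|^2\ge(1-\theta^2)\|u'-\bar x\|^2.\qquad■$$

## Appendix D: Proof of Theorem 1

*Proof:* By line 5 and Lemma 1(ii), $F$ never increases. Let $E_j\in[0,\Delta]$ be the value of $F-f^\star$ at the start of round $j$, and let $\Gamma_j=E_j-E_{j+1}$ be the decrease in that round. Put $\chi=L/\eta$.

Suppose that round $j$ makes a $c$-th call to Prox, with $c\ge2$. Then call $c-1$, which used $\sigma=4^{2-c}L$, was accepted and left $\|\nabla_SF\|>\varepsilon/4$. By (7), it decreased $F$ by at least $4^c\varepsilon^2/(512L)$. So every round is finite, and its work $\omega_j$ satisfies

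$$\omega_j\le2+23\sqrt{L\Gamma_j}/\varepsilon. \tag{10}$$

In a round that does not stop the algorithm, Lemma 1(ii) gives

$$L\Gamma_j\ge\frac{\delta_j^2}{2\chi}>\frac{\varepsilon^2}{32\chi}. \tag{11}$$

Since $\sum_j\Gamma_j\le\Delta$, the algorithm stops. Its output is $(L,\varepsilon/2)$-stationary for $F$ by Lemma 1(ii). As $\|\nabla\rho\|\le\varepsilon/2$, it is $(L,\varepsilon)$-stationary for $f$.

(i) By (10) and (11), every round except the last has

$$\omega_j=O\big(\sqrt{L\Gamma_j}/\varepsilon\big)=O\big(L\Gamma_j/\varepsilon^2\big).$$

The last round has work $O(1+\sqrt{L\Delta}/\varepsilon)$. Summing proves (i).

(ii) The solution $x^\star$ minimizes $f$ over its scalar multiples, so $\langle\nabla f(x^\star),x^\star\rangle=0$. The descent lemma then gives $\Delta\le LB^2/2$. Thus the last round has work $O(1+LB/\varepsilon)$, and it remains to bound $\sum\sqrt{L\Gamma_j}$ over the other rounds.

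By Lemma 3, each while loop ends with $\|\nabla_SF(u)\|\le\varepsilon/4$. In these rounds, Lemma 2 and (11) therefore give

$$E_{j+1}\le\delta_j\hat B\le\hat B\sqrt{2\chi L\Gamma_j}. \tag{12}$$

We split the rounds into two classes.

1) If $\Gamma_j>E_{j+1}$, then $E_{j+1}<E_j/2$. The $i$-th such round has $\Gamma_j\le2^{1-i}\Delta$. These rounds contribute at most $4\sqrt{L\Delta}=O(LB)$.

2) If $\Gamma_j\le E_{j+1}$, then (12) and the inequality $t\le\log_2(1+t)$ on $[0,1]$ give

$$\sqrt{L\Gamma_j}\le\sqrt{2\chi}\,L\hat B\,\frac{\Gamma_j}{E_{j+1}}\le\sqrt{2\chi}\,L\hat B\,\log_2\frac{E_j}{E_{j+1}}.$$

If this class is non-empty, its last round has $E_{j+1}\ge\Gamma_j>\varepsilon^2/(32\chi L)$. Since $E_j$ is non-increasing, the logarithms sum to at most $\log_2(32\chi L\Delta/\varepsilon^2)=O(\log(2+LB/\varepsilon))$.

Finally, $L\hat B/\varepsilon=(6LB+2LR)/\varepsilon+\chi/2$, which proves (ii). ■

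## Appendix E: Proof of Theorem 2

*Proof:* Let $F_k$ be the function (4) at stage $k$. Since $\varepsilon_k$ decreases and $R_k$ does not decrease, we have $F_{k+1}\le F_k$. By induction, $F_k(x^{k-1})\le F_1(0)=f(0)$, so Theorem 1 applies at every stage. Summing its bounds over the geometric sequence $\varepsilon_1,\dots,\varepsilon_k$ gives the estimates in (i) and (ii). The claim on accumulation points follows from the remark after Definition 1.

(iii) Suppose that $\{x^k\}$ has an accumulation point $\bar x$, and let $I$ be its set of non-zero groups. By (i) and (3), $\nabla_If(\bar x)=0$, and $\nabla f(\bar x)=0$ if $|I|<s$. Hence

$$\nabla_Sf(\bar x)=0\quad\text{whenever }S\supseteq I\text{ and }|S|=s. \tag{13}$$

Choose $r>0$ such that every point within $3r$ of $\bar x$ has all groups in $I$ non-zero. Each feasible point in this ball lies in a subspace $V_S$ covered by (13), so $\bar x$ is a local minimizer by convexity. Once $R_k\ge\|\bar x\|$, (13) also holds for $F_k$.

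The value of the current objective never increases during the run and is at least $f^\star$. By Lemma 1(ii), the lengths of the thresholding steps tend to zero. Choose $k$ so large that:

- $R_k\ge\|\bar x\|$ and $\|x^k-\bar x\|\le r$;
- all later thresholding steps have length at most $r$;
- the product of $(1-\theta_\nu^2)^{-1/2}$ over all later calls is at most $2$.

Suppose that the current point $u\in V_S$ is within $2r$ of $\bar x$. Then $S\supseteq I$, so $\bar x$ minimizes the current $F$ on $V_S$. By Lemma 3, a call to Prox multiplies the distance to $\bar x$ by at most $(1-\theta_\nu^2)^{-1/2}$.

A thresholding step from $u$ lands within $3r$ of $\bar x$. Hence $S^+\supseteq I$, and (13) gives $\bar x=(\bar x-\nabla F(\bar x)/L)_{S^+}$. The map $x\mapsto(x-\nabla F(x)/L)_{S^+}$ is non-expansive, because $F$ is convex with an $L$-Lipschitz gradient. So this step does not increase the distance.

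By induction, all later points stay within $2\|x^k-\bar x\|$ of $\bar x$. Since $\|x^k-\bar x\|$ can be chosen arbitrarily small, the sequence converges to $\bar x$. ■

## Appendix F: Proof of Theorem 3

We first treat Lipschitz constant $4$, accuracy $1$, and stationarity parameter $\Lambda=4L/L_f>4$. The symbols introduced below are local to this appendix.

### 1) The hard instance

For an integer $K\ge1$, set

$$m=\lfloor s/2\rfloor-1,\quad J=mK,\quad G=12K,\quad Z=123\Lambda K,\quad M=Z^2,$$

$$\alpha=\sqrt K/Z,\quad \beta=1/\sqrt K,\quad H=2(sG+1+mM+JZ).$$

The variable is $x=(u,v)$. The vector $u$ has more than $JKH^2+J+s$ coordinates, each forming a *scalar group*. The vector $v\in\mathbb R^{2JK+1}$ forms one further group.

The hidden data are distinct coordinates $j_1,\dots,j_J$ of $u$ and orthonormal vectors $a_0,\dots,a_{JK}$. Write $v_0=\langle a_0,v\rangle$, and $v_{t,i}=\langle a_{(t-1)K+i},v\rangle$ for $1\le t\le J$ and $1\le i\le K$.

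Divide the indices $t\in\{1,\dots,J\}$ into $m$ *classes* by their residue modulo $m$. Put $q_t=\lceil t/m\rceil$ and $c_t=G-8q_t\ge4$. Within a class, $q_t$ is strictly increasing in $t$. Define

$$Y=\Big\{(y,z)\in\mathbb R^J_+\times[0,Z]^J:\ \sum_{t\in\mathcal C}y_t\le M\text{ for every class }\mathcal C\Big\}.$$

With $y_0=M$ and $w=\sum_{t=1}^J(y_t+z_t)e_{j_t}$, where $e_j$ is the $j$-th coordinate vector, let

$$\begin{aligned}\Phi(x;y,z)={}&\frac12\Big(\|u-w\|+\frac{\langle\mathbf 1,w\rangle}H-1\Big)_+^2-G\langle\mathbf 1,u\rangle+\sum_{t=1}^Jc_ty_t+\frac12(v_0-4\Lambda M)^2\\&+\frac12\sum_{t=1}^J\Big[(\alpha y_{t-1}-v_{t,1})^2+\sum_{i=1}^{K-1}(v_{t,i}-v_{t,i+1})^2+(\beta v_{t,K}-z_t)^2\Big].\end{aligned}$$

The hard function is $f(x)=\min_{(y,z)\in Y}\Phi(x;y,z)$.

On $Y$ we have $\langle\mathbf 1,w\rangle\le H/2$. So the first term of $\Phi$ is half the squared distance from $u-w$ to a centered ball whose radius lies in $[1/2,1]$. Its gradient $g$ in $u$ satisfies

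$$g=\xi(u-w)\text{ for some }\xi\in[0,1],\qquad\|u-w-g\|\le1. \tag{14}$$

Put $\gamma=\|g\|/H$ and $p_t=\beta v_{t,K}-z_t$. Also put $b_t=\alpha(\alpha y_t-v_{t+1,1})$ for $t<J$, and $b_J=0$. Then

$$\frac{\partial\Phi}{\partial u_j}=g_j-G,\qquad\frac{\partial\Phi}{\partial y_t}=c_t+\gamma-g_{j_t}+b_t,\qquad\frac{\partial\Phi}{\partial z_t}=\gamma-g_{j_t}-p_t. \tag{15}$$

The function $\Phi$ is jointly convex and continuously differentiable, so $f$ is convex. For fixed $(y,z)$, the gradient $\nabla_x\Phi$ is $4$-Lipschitz. Hence, if $(y,z)$ attains the minimum at $x$, then

$$f(x')\le f(x)+\langle\nabla_x\Phi(x;y,z),x'-x\rangle+2\|x'-x\|^2\quad\text{for all }x'.$$

Thus $\nabla_x\Phi(x;y,z)$ is the only subgradient of $f$ at $x$, and $\nabla f$ is $4$-Lipschitz [24, Theorem 2.1.5].

The function $f$ depends on $v$ only through its projection onto $\mathrm{span}\{a_l\}$, and it is coercive when $v$ is restricted to that span. So $f$ is bounded below, and (1) has a solution $x^\star$ whose $v$-part lies in the span.

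### 2) Structure of the stationary points

*Lemma 4:* Every $(\Lambda,1)$-stationary point satisfies $g_{j_J}>\gamma$. Moreover, $\|x^\star\|\le3\Lambda\sqrt s\,M$.

*Proof:* Let $x$ be $(\Lambda,1)$-stationary, take $S$ from (3), and let $(y,z)$ attain the minimum at $x$.

*Step 1: the group $v$ belongs to $S$.* By (3), (14), and (15), the scalar groups satisfy

$$\begin{aligned}&|g_j-G|\le1,\quad|u_j|\le G+2+w_j\le3M&&(j\in S),\\&-w_j\le g_j\le\min\{0,1-w_j\}&&(j\notin S).\end{aligned} \tag{16}$$

Also $\|g\|\le sG+1+\langle\mathbf 1,w\rangle\le H$, so $0\le\gamma\le1$. If the group $v$ were outside $S$, then $v=0$ and $\|\nabla_vf\|\ge4\Lambda M>3\Lambda M+1$, contradicting (3). So it belongs to $S$, and $\|\nabla_vf\|\le1$.

*Step 2: the chains.* Fix $t$. Put $r_0=\alpha y_{t-1}-v_{t,1}$, $r_i=v_{t,i}-v_{t,i+1}$ for $0<i<K$, and $r_K=\beta p_t$. The derivative of $f$ in $v_{t,i}$ is $r_i-r_{i-1}$. By Cauchy–Schwarz, $|r_i-r_K|\le\sqrt K$ for all $i$. Multiplying the identity $\sum_{i=0}^{K-1}r_i=\alpha y_{t-1}-v_{t,K}$ by $\beta$ gives

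$$|2p_t-y_{t-1}/Z+z_t|\le K. \tag{17}$$

Since $y_{t-1}/Z$ and $z_t$ lie in $[0,Z]$, we get $|p_t|\le Z$. Therefore $|b_{t-1}|=\alpha|r_0|\le\alpha\beta Z+\alpha\sqrt K\le2$.

*Step 3: the vector $y$.* By (15) and (16), $\partial\Phi/\partial y_t\ge c_t-2>0$ if $j_t\notin S$. If $j_t\in S$, then

$$-8q_t-3\le\partial\Phi/\partial y_t\le-8q_t+4.$$

These latter derivatives are negative, and they strictly decrease with $t$ within a class. The point $(y,z)$ minimizes the linearization of $\Phi$ over $Y$. Hence, in each class, $y_t=M$ for the largest $t$ with $j_t\in S$, if there is one, and all other $y_t$ vanish.

*Step 4: a large gradient outside $S$.* Suppose, for a contradiction, that $j_J\notin S$. Let $\tau<J$ be the largest index with $j_\tau\in S$, or $\tau=0$ if there is none. Then $y_\tau=M$.

For $t=\tau+1$ we have $j_t\notin S$, so (16) gives $-g_{j_t}\ge z_t-1$. If $z_t=Z$, then $-g_{j_t}\ge Z-1$. Otherwise $\partial\Phi/\partial z_t\ge0$, and (17) gives

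$$-g_{j_t}\ge p_t-1\ge\frac{Z-z_t-K}2-1\ge\frac{Z-1+g_{j_t}-K}2-1.$$

In both cases $-g_{j_t}\ge(Z-K-3)/3\ge Z/3-2K$. Thus

$$|\partial f/\partial u_{j_{\tau+1}}|=G-g_{j_{\tau+1}}\ge41\Lambda K+10K. \tag{18}$$

*Step 5: a small entry inside $S$.* At most $m$ indices $t\ge1$ have $y_t=M$. At most $m+1$ indices have $y_{t-1}=M$, and one of them, namely $\tau+1$, has $j_t\notin S$. The set $S$ contains $s-1\ge2m+1$ scalar groups. So some scalar group $j\in S$ is either not among the $j_t$, or equals $j_t$ with $y_t=y_{t-1}=0$.

In the first case $w_j=0$. In the second case $w_j=z_t$. If $z_t>0$, then $\partial\Phi/\partial z_t\le0$, so $-p_t\le G+1$, and (17) gives $z_t\le2G+2+K$. In every case, (16) yields $|u_j|\le3G+4+K\le41K$.

This contradicts (3) and (18). Therefore $j_J\in S$, and $g_{j_J}\ge G-1>1\ge\gamma$.

*Step 6: the norm of $x^\star$.* Apply Lemma 1(ii) to $f$ with step-size $1/\Lambda$. Since $f$ cannot decrease from $x^\star$ on $\mathbb C_s$, the point $x^\star$ is $\Lambda$-stationary. So Steps 1–3 apply with $\nabla_vf=0$.

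It follows that $v_0=4\Lambda M$, that the $r_i$ of each chain are equal, and that $2p_t=y_{t-1}/Z-z_t$. Chain $t$ therefore interpolates linearly between $\alpha y_{t-1}$ and $v_{t,K}=\sqrt K(y_{t-1}/Z+z_t)/2$. Both values lie in $[0,Z\sqrt K]$, so the chain has norm at most $ZK\le M$.

If $y_{t-1}=0$ and $j_t\notin S$, then $\partial\Phi/\partial z_t\ge z_t/2$. This forces $z_t=0$, and the chain vanishes. Hence at most $(s-1)+(m+1)\le2s$ chains are non-zero. Together with (16),

$$\|x^\star\|^2\le9sM^2+16\Lambda^2M^2+2sM^2\le9\Lambda^2sM^2.\qquad■$$

### 3) The resisting oracle

*Lemma 5:* For every deterministic method, the hidden data can be chosen so that none of its first $JK$ query points is $(\Lambda,1)$-stationary.

*Proof:* Fix $a_0$. Consider query $x^k=(u^k,v^k)$ with $k\le JK$, and let $t=\lceil k/K\rceil$. At this time $a_0,\dots,a_{k-1}$ and $j_1,\dots,j_{t-1}$ have been chosen. Choose a unit vector $a_k$ orthogonal to $a_0,\dots,a_{k-1}$ and to $v^1,\dots,v^k$.

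Form $\Phi_k$ from $\Phi$ by setting $a_l=0$ for $l>k$, and $y_\tau=z_\tau=0$ for $\tau\ge t$. Let $f_k$ be its minimum over the remaining variables in $Y$. This function depends only on data already chosen, and it is differentiable by the argument given for $f$. Answer with $f_k(x^k)$ and $\nabla f_k(x^k)$, and let $g^k$ be the corresponding vector $g$.

If $k=tK$, then also choose $j_t\notin\{j_1,\dots,j_{t-1}\}$ such that

$$g^i_{j_t}\le\|g^i\|/H\quad\text{for all }i\le tK. \tag{19}$$

This is possible because each $i$ excludes fewer than $H^2$ coordinates.

We now check that the answers agree with the final $f$. Fix $k$, let $t=\lceil k/K\rceil$, and extend a minimizer $(y,z)$ of $\Phi_k(x^k;\cdot)$ by zeros. Since $\langle a_l,v^k\rangle=0$ for all $l\ge k$, the functions $\Phi$ and $\Phi_k$ have the same value at this point. They also have the same $g$, and the same derivatives in $y_\tau,z_\tau$ for $\tau<t$.

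For $\tau\ge t$ we have $\tau K\ge k$, so $p_\tau=b_\tau=0$. By (15) and (19), the derivatives in $y_\tau$ and $z_\tau$ are non-negative. Setting these coordinates to zero maps $Y$ into the feasible set of $\Phi_k$. Hence the extended point satisfies the first-order optimality condition over all of $Y$, and $f(x^k)=f_k(x^k)$.

Every square in $\Phi$ that involves some $a_l$ with $l>k$ vanishes at this point, so $\nabla f(x^k)=\nabla f_k(x^k)$ as well.

Finally, (19) for $t=J$ gives $g^k_{j_J}\le\|g^k\|/H$ for all $k\le JK$. By Lemma 4, none of these points is $(\Lambda,1)$-stationary. ■

### 4) Completion of the proof

*Proof of Theorem 3:* Regard the output as one more query, and add dummy queries if necessary. By Lemma 5, a method that makes fewer than $JK=mK^2$ evaluations fails on some instance.

Now rescale by

$$\tilde f(x)=\frac{4\varepsilon^2}{L_f}\,f\Big(\frac{L_fx}{4\varepsilon}\Big).$$

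The gradient of $\tilde f$ is $L_f$-Lipschitz. A point $x$ is $(L,\varepsilon)$-stationary for $\tilde f$ exactly when $L_fx/(4\varepsilon)$ is $(\Lambda,1)$-stationary for $f$. By Lemma 4, the rescaled problem has a solution of norm at most

$$\frac{12\Lambda\sqrt s\,M\varepsilon}{L_f}=\frac{C_0\sqrt s\,K^2\varepsilon}{L_f}.$$

Choose $K=\big\lfloor(L_fD/(C_0\sqrt s\,\varepsilon))^{1/2}\big\rfloor\ge1$. Then this norm is at most $D$, and $K^2\ge L_fD/(4C_0\sqrt s\,\varepsilon)$. Since $m\ge s/5$ for $s\ge4$, we obtain

$$mK^2\ge\frac{\sqrt s\,L_fD}{20\,C_0\,\varepsilon}.\qquad■$$
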